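# The Connected Minimum Sum of Radii Problem with a Bounded Price Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *connected minimum sum of radii* problem, clients in a metric space are covered by balls whose centers are joined by a Steiner tree. A unit of radius at facility $i$ costs $m_i$, and a unit of tree length costs $M$. An and Kao gave a 5.542-approximation and proved NP-hardness in two cases, $m_i=\infty$ and $M=0$. In both, the *price ratio* $\max_i m_i/M$ is infinite. We ask what happens when it is bounded.

For price ratio at most $\lambda$, we give a deterministic $(1+\varepsilon)$-approximation in every $n$-point metric. It runs in time $n^{O(\kappa\log^2\kappa)}$, where $\kappa=\lambda\log(2\lambda/\varepsilon)$. Under the Exponential Time Hypothesis, the exponent must be $\Omega(\kappa/\log^2\kappa)$ once $\lambda$ is a large enough integer and $\varepsilon$ is polynomially small in $\lambda$. The problem is easy for $\lambda\le1$, and we show that it is NP-hard for every fixed $\lambda>1$. The main tool is a dimension-free bound on the length of an optimal tree inside a ball.

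**Keywords and phrases** connected minimum sum of radii, Steiner trees, approximation schemes, Exponential Time Hypothesis

## 1 Introduction

The connected minimum sum of radii problem, introduced by An and Kao [2], models broadcasting stations that must reach all clients and must also be wired to each other. One pays $m_i$ per unit of range at station $i$ and $M$ per unit of wire. An and Kao obtained a 5.542-approximation by LP rounding, and we know of no better published ratio. They proved hardness by setting $m_i=\infty$, which gives the metric Steiner tree problem, and by setting $M=0$, which removes the tree. The first case is APX-hard [4].

Both reductions make range infinitely more expensive than wire. In an application, the two prices are set by the equipment and do not grow with the network. This paper studies how the difficulty of the problem depends on the *price ratio* $\max_i m_i/M$.

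The closest earlier result is Euclidean. Alt et al. [1] join the centers of disks in the plane by a tour, and give an $n^{O(1/\varepsilon)}$-time approximation scheme for each fixed price ratio. Their guillotine subdivisions have no counterpart in a general metric. Without the connection cost, much more is known. The quasi-polynomial scheme of Gibson et al. [11] was followed by a polynomial scheme for doubling metrics [3] and, recently, by one for all metrics, due to Grandoni, Gupta and Yadav [12]. A subsequent preprint achieves time $n^{O(\log(1/\varepsilon))}$ [15].

These schemes for the unconnected problem use the fact that an optimal solution cannot spend much inside a small ball, since it could buy that ball instead. With a tree, this argument fails. Covering the center of a spider with legs of lengths $1,2,4,\dots$ saves nothing on the longer legs, which must still be connected.

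### Our results and techniques

Throughout, $\lambda\ge1$, $0<\varepsilon\le1/2$, logarithms are binary, and
$$\kappa:=\lambda\log(2\lambda/\varepsilon).$$

▶ **Theorem 1.** *On $n$-point metrics with price ratio at most $\lambda$, a $(1+\varepsilon)$-approximate solution to the connected minimum sum of radii problem can be computed deterministically in time $n^{O(\kappa\log^2\kappa)}$.*

This is a polynomial-time scheme for every fixed price ratio, and a quasi-polynomial one for polylogarithmic ratios. For ratio at most 1, an argument in [2] shows that a single ball is optimal. That threshold is sharp. We write ETH for the Exponential Time Hypothesis.

▶ **Theorem 2.** *For every fixed rational $\lambda>1$, the problem with $M=1$ and all $m_i=\lambda$ is NP-hard. Under ETH, it has no approximation scheme running in time $f(\varepsilon)\,n^{o(\log(1/\varepsilon))}$ with $f$ computable.*

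The product of $\lambda$ and $\log(1/\varepsilon)$ in the exponent is also necessary, up to powers of $\log\kappa$.

▶ **Theorem 3.** *Under ETH, there are constants $c,C>0$ with the following property. For every fixed integer $\lambda\ge C$ and every fixed $\varepsilon\le\lambda^{-C}$, the problem with $M=1$ and all $m_i=\lambda$ has no $(1+\varepsilon)$-approximation running in time $O(n^{c\kappa/\log^2\kappa})$.*

The algorithm is a dynamic program over intersections of few balls and complements of balls. Its analysis has two parts.

First, we put a small ball where each long branch of the optimal tree begins. Together these balls cost an $\varepsilon$-fraction of the optimum. Around every center that remains open, the tree then has length $O(\kappa r)$ within distance $r$, for all $r$ above that center's radius. The proof cuts out a ball, reconnects the tree, and integrates the resulting differential inequality. Cutting and reconnecting is a familiar method for Euclidean length minimizers [6], and [8] gives dimension-dependent density bounds for Euclidean Steiner trees. Our bound has to hold in every metric.

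Second, we decompose this solution with the random partitions of Călinescu, Karloff and Rabani [5]. The aim of giving cells short descriptions comes from Banerjee et al. [3], and a density bound was used to find separators in geometric graphs in [9]. We choose thin boundaries by the maximal inequality, as in harmonic analysis [14], and make new boundaries avoid old ones. A cell then depends on only $O(\log\kappa)$ of its ancestors. As in [12, 15], we enlarge balls slightly so that very large ones need not be remembered.

### Organization of this paper

Section 2 fixes the notation. Section 3 describes the algorithm, and Section 4 proves Theorem 1. Theorems 2 and 3 are proved in Section 5.

## 2 Preliminaries

An instance consists of a metric $d$ on $V=F\cup D$, where the sets $F$ of facilities and $D$ of clients may overlap, and rational prices $m_i\ge0$ for $i\in F$ and $M>0$. A solution $(S,\rho,T)$ opens $S\subseteq F$ with radii $\rho_i\ge0$ whose balls cover $D$. It connects $S$ by a tree $T$, which may use any points of $V$. We scale the prices so that $M=1$ and $m_i\le\lambda$. The cost is then
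$$\sum_{i\in S}m_i\rho_i+d(T),$$
where $d(T)$ is the length of $T$. The minimum cost is $\mathsf{OPT}$.

The next observation is the argument of [2, Lemma 8].

▶ **Observation 4.** *If an optimal solution opens a facility of price at most 1, then some solution with one open facility is optimal.*

Proof. Let $t$ be the cheapest open facility, $j$ the client farthest from $t$, and $i$ a facility covering $j$. Then $\mathsf{OPT}\ge m_i\rho_i+d(t,i)\ge m_t\,d(t,j)$. ◀

### Notations

Let $n=|V|\ge2$. Running times count arithmetic operations on numbers of polynomial length.

We embed $V$ in a continuous space $\mathbb X$. Join every pair $u,v\in V$ by a segment of length $d(u,v)$, attach an infinite ray to every point of $V$, and take the path metric, which extends $d$. We write $B(x,r)$ for a closed ball of $\mathbb X$, and $|Y|$ for the length of a finite union $Y$ of segments. Because of the rays, for $i,x\in V$ we have
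$$B(i,a)\subseteq B(x,r)\iff d(x,i)+a\le r.\tag{1}$$

## 3 Approximation Algorithm

The algorithm has an integer parameter $K=O(\kappa\log^2\kappa)$, fixed in Section 4.

### Cells and pieces

A *cell* is the intersection of $D$ with at most $K$ sets, each of which is a ball centered at a facility or the complement of one. Balls cut out at most $n(n+1)$ subsets of $D$, so there are $n^{O(K)}$ cells.

A *label* is a pair $(v,h)\in V\times\{0,\dots,n\}$. It stands for the statement that $v$ has depth $h$ in the tree. Solutions are built from two kinds of *pieces*.

- An *edge piece* $(v,u,h)$, with $h\ge1$, costs $d(u,v)$. It *supplies* $(v,h)$ and *requires* $(u,h-1)$.
- A *ball piece* $(i,r,h)$, with $i\in F$ and $r\in\{0\}\cup\{d(i,j):j\in D\}$, costs $m_ir$. It *covers* $D\cap B(i,r)$ and requires $(i,h)$.

### Combining partial solutions

A *state* is a triple $(C,U^+,U^-)$ consisting of a cell and two sets of at most $K$ labels each. A set $H$ of pieces *realizes* the state if it covers $C$, supplies every label of $U^+$, and supplies every label outside $U^-$ that it requires. The state *follows from* $(C_1,U_1^+,U_1^-)$ and $(C_2,U_2^+,U_2^-)$ if
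$$C\subseteq C_1\cup C_2,\qquad U^+\subseteq U_1^+\cup U_2^+,\qquad (U_1^-\cup U_2^-)\setminus(U_1^+\cup U_2^+)\subseteq U^-.$$

**Algorithm 1** Combining states.

1. For each state $s$, let $\mathrm{Best}[s]$ be a cheapest realization with at most one piece. If there is none, the entry has infinite cost.
2. Repeat the following as many times as there are states. For every $s$ that follows from some $s_1$ and $s_2$, replace $\mathrm{Best}[s]$ by $\mathrm{Best}[s_1]\cup\mathrm{Best}[s_2]$ if this is cheaper.
3. Return the cheapest of the sets $\mathrm{Best}[(D,\emptyset,\{(t,0)\})]$ over $t\in F$.

The running time is $n^{O(K)}$.

## 4 Analysis

### Feasibility of the solution

▶ **Lemma 5.** *The returned set of pieces yields a feasible solution of no greater cost.*

Proof. By induction, every entry of finite cost realizes its state. So the ball pieces cover $D$. Every required label $(v,h)\ne(t,0)$ is supplied by an edge piece, which requires a label of depth $h-1$. By induction on $h$, the edges connect every ball center to $t$. Keep the largest ball at each center and a spanning tree of the component of $t$. ◀

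A *derivation* is a binary tree of states in which each internal state follows from its children and each leaf is realized by at most one piece. Its cost is the total cost at the leaves. Let $\mathrm{val}(s)$ be the least cost of a derivation with root $s$. Some cheapest derivation repeats no state along a root-to-leaf path, so $\mathrm{Best}[s]$ ends with cost at most $\mathrm{val}(s)$.

Fix an optimal solution $(S,\rho,T)$. Step 1 already finds the best solution with one facility. By Observation 4, we may therefore assume that $|S|\ge2$ and that $1\le m_i\le\lambda$ for all $i\in S$. Let $L$ be the power of two with $8\lambda/\varepsilon\le L<16\lambda/\varepsilon$, and put
$$q:=12\lambda\log L=\Theta(\kappa).$$

### Density of an optimal solution

The *whisker* of $i\in S$ is the initial segment of length $\rho_i$ of the ray at $i$. Its far end is its *tip*. Let $\Gamma\subseteq\mathbb X$ be the tree formed by the segments of $T$ and all whiskers. Then
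$$\mathsf{OPT}=|\Gamma|+\sum_{i\in S}(m_i-1)\rho_i\ge|\Gamma|.\tag{2}$$

▶ **Lemma 6.** *Let $x\in S$, and let $\Gamma'\subseteq\Gamma$ be a closed set with $c$ components, each of which meets $B(x,r)$. If $\Gamma\setminus\Gamma'\subseteq B(x,\ell)$, then $|\Gamma\setminus\Gamma'|\le\lambda\ell+cr$.*

Proof. Join $x$ to each component by a shortest path. The result is connected and has length at most $|\Gamma'|+cr$. Let $S_1$ consist of the facilities whose tips lie in $\Gamma'$. A simple path from $x$ to a tip consists of whole edges followed by the whole whisker. Hence some tree $T'$ connecting $S_1\cup\{x\}$ satisfies $d(T')+\sum_{i\in S_1}\rho_i\le|\Gamma'|+cr$.

For $i\in S\setminus S_1$, the tip lies in $B(x,\ell)$, so $d(x,i)+\rho_i\le\ell$. Thus $T'$, the balls of $S_1$, and $B(x,\ell)$ give a feasible solution. It costs at most
$$|\Gamma'|+cr+\sum_{i\in S_1}(m_i-1)\rho_i+\lambda\ell.$$
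Comparing with (2) proves the lemma. ◀

Root $\Gamma$ at some $t\in S$ and take its usual long-path decomposition. That is, choose a longest path from the root, and recurse on each branch hanging from that path, rooted at its point of attachment. For a path $P$ of the decomposition, let $\mathrm{top}(P)$ be its upper end and $\Gamma_P$ the branch in which it was chosen. Then $\sum_P|P|=|\Gamma|$ and $\Gamma_P\subseteq B(\mathrm{top}(P),|P|)$.

*Pruning at $(x,\ell)$* deletes $\Gamma_P\setminus\{\mathrm{top}(P)\}$ for every $P$ with $|P|\le\ell$ and $\mathrm{top}(P)\in B(x,\ell)$. The deleted set lies in $B(x,2\ell)$. What remains is a subtree consisting of $t$ and whole paths. For $x\in S$, this subtree meets $B(x,\ell)$, since it contains either $x$ or the top of a maximal deleted branch.

▶ **Lemma 7.** *Let $x\in S$ and $\ell>0$.*

*(a) The radii $\rho_i$ with $d(x,i)+\rho_i\le\ell$ sum to at most $\lambda\ell$.*

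*(b) The paths $P$ with $|P|\le\ell$ and $\mathrm{top}(P)\in B(x,\ell)$ have total length at most $3\lambda\ell$.*

Proof. For (a), delete these whiskers except for their base points, and apply Lemma 6 with $c=1$ and $r=0$. For (b), prune at $(x,\ell)$. Lemma 6 bounds the deleted length by $2\lambda\ell+\ell$. ◀

For $x\in S$, define
$$\sigma(x):=\max\big(\{0\}\cup\{|P|/L: d(x,\mathrm{top}(P))\le|P|/L\}\big).$$
The next lemma is the key step. A path that only passes through a ball crosses its boundary twice but creates just one component to reconnect. Above the scale $\sigma(x)$, few long paths begin inside the ball.

▶ **Lemma 8.** *If $x\in S$, $R>0$ and $R\ge\sigma(x)$, then $|\Gamma\cap B(x,R)|\le qR$.*

Proof. Put $w(r)=|\Gamma\cap B(x,r)|$. Along $\Gamma$, the function $d(x,\cdot)$ is piecewise linear with slopes $\pm1$. So $w$ is continuous, piecewise linear and bounded. For all but finitely many $r$, the sphere of radius $r$ about $x$ avoids the vertices, the tips and the breakpoints of $d(x,\cdot)$, and $\Gamma$ crosses it exactly $w'(r)$ times.

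Fix such an $r>\sigma(x)$. Prune at $(x,r)$, then delete the open ball of radius $r$ about $x$, and call the rest $\Gamma'$. Each of its $c$ components meets $B(x,r)$, because the pruned tree is connected and meets that ball. Lemma 6 gives
$$w(r)\le2\lambda r+cr.$$

Traverse downwards each path that survived the pruning. Every component of $\Gamma'$ that does not contain $t$ begins at a point where such a path exits the ball. Entries and exits alternate along a path. So if $p$ surviving paths have their top in $B(x,r)$, then
$$c\le1+\frac{w'(r)+p}{2}.$$
These $p$ paths are longer than $r$, since they survived. They are shorter than $Lr$, since otherwise $\sigma(x)\ge r$. By Lemma 7(b), for each $j\ge1$ at most $6\lambda$ of them have length in $(2^{j-1}r,2^jr]$. Hence $p\le6\lambda\log L$, and
$$w(r)\le(2\lambda+1+3\lambda\log L)\,r+\frac r2w'(r)\le\frac q2r+\frac r2w'(r).$$
Equivalently, $(w(r)/r^2)'\ge-q/r^2$. Integrating from $R$ to $\infty$ gives $w(R)/R^2\le q/R$. ◀

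▶ **Lemma 9.** *There are $S'\subseteq S$ and balls $B_i=B(i,a_i)$, $i\in S'$, that cover $D$ and satisfy $\sum_im_ia_i+d(T)\le(1+3\lambda/L)\,\mathsf{OPT}$. Moreover, for all $x\in S'$ and $r>0$:*

*(P1) if $r\ge a_x$, then $|\Gamma\cap B(x,r)|\le qr$;*

*(P2) the radii $a_i$ with $B_i\subseteq B(x,r)$ sum to at most $4\lambda r$.*

Proof. Keep each $i$ with $\rho_i\ge\sigma(i)$, and set $a_i=\rho_i$. Assign every other $i$ to a path attaining $\sigma(i)$. Among the facilities assigned to a path $P$, keep only one and give it radius $3|P|/L$. All of them lie within $|P|/L$ of $\mathrm{top}(P)$ and had radius below $|P|/L$, so the new ball contains their old balls. The new balls cost at most $3\lambda|\Gamma|/L$ in total.

Now $a_x\ge\sigma(x)$ for all $x\in S'$, so Lemma 8 gives (P1). In (P2), the unchanged balls contribute at most $\lambda r$, by (1) and Lemma 7(a). A new ball inside $B(x,r)$ belongs to a path with $|P|\le Lr/3$ and $\mathrm{top}(P)\in B(x,r)$. By Lemma 7(b) with $\ell=Lr/3$, these paths have total length at most $\lambda Lr$. So the new balls contribute at most $3\lambda r$. ◀

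Let $B_i^+=B(i,(1+1/L)a_i)$. We encode the enlarged solution as a set $\mathcal H$ of pieces, labeling each vertex by its depth in $T$. There is one edge piece for each edge of $T$. For each $i\in S'$ there is one ball piece, with the largest allowed radius not exceeding $(1+1/L)a_i$; it covers $D\cap B_i^+$. Thus
$$\mathrm{cost}(\mathcal H)\le(1+1/L)(1+3\lambda/L)\,\mathsf{OPT}\le(1+\varepsilon)\,\mathsf{OPT}.\tag{3}$$

The *body* of an edge piece is its closed segment, and its *size* is its length. The body of a ball piece is the unenlarged ball $B_i$, and its size is $a_i$. For $X\subseteq\mathbb X$, let $H(X)$ be the set of pieces of $\mathcal H$ whose bodies lie in $X$. A piece *crosses* $X$ if its body meets both $X$ and its complement.

### Decomposing the solution

We build a tree of *nodes* $(X,x,R)$, where $x\in S'$, $X\subseteq B(x,R)$ and $a_x\le2R$. The algorithm never computes this tree. At the root, $X=B(x,R)$ with $R$ so large that $X$ contains $V$ and all bodies.

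A node is a leaf if $H(X)$ has at most one ball piece, or if $X$ is crossed by a ball piece of size at least $2LR$. For any other node, let $N$ be a maximal set of centers of ball pieces in $H(X)$ with pairwise distances greater than $R/4$. If $|N|\ge2$, each of the disjoint balls $B(y,R/8)$, $y\in N$, contains length at least $R/8$ of the connected set $\Gamma$. Applying (P1) to $B(x,2R)$ gives $|N|\le16q$.

We will choose a radius $\theta\in[R/4,R/2]$ and an order $y_1,y_2,\dots$ of $N$. They divide $\mathbb X$ into *parts*: the sets
$$A_k=B(y_k,\theta)\setminus\bigcup_{l<k}B(y_l,\theta)$$
and the remainder. The children of the node are $(X\cap A_k,\,y_k,\,R/2)$. They are valid nodes, since $a_{y_k}\le R$ by (1). The tree is finite, because an internal node has two points of $V$ in $B(x,R)$.

Each internal node has a 1-Lipschitz function
$$\varphi(z)=\min_{y\in N}|d(y,z)-\theta|.$$
If $\varphi(z)>r$, then $B(z,r)$ lies in one part. A proper ancestor $g$ is *visible* from $(X,x,R)$ if its function satisfies $\varphi_g(x)\le4R$. An ancestor that is invisible from a node stays invisible from its children, since their centers $y$ have $\varphi_g(y)>3R$.

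Put $\Theta=5120q^2$. Let $b=O(\log q)$ be the least positive integer with $2^b\ge25600\,bq\Theta$.

▶ **Lemma 10.** *The choices can be made so that every node has at most $b$ visible ancestors, and every internal node $(X,x,R)$ satisfies the following, where $\delta_0=R/2^b$.*

*(C1) Only $O(q\log q)$ pieces of $H(X)$ have bodies that meet more than one part.*

*(C2) For all $0<\delta\le R/2$, we have $|\{z\in\Gamma:\varphi(z)\le\delta\}|\le\Theta\delta$.*

*(C3) No $z\in S'$ has both $\varphi(z)\le4\delta_0$ and $\varphi_g(z)\le4\delta_0$ for a visible ancestor $g$.*

Proof. We work from the root down. Consider a node whose proper ancestors satisfy (C1)–(C3).

Suppose that it has two visible ancestors, $g$ above $g'$, both at least $b$ levels above it. Then $g$ is visible from $g'$. Both are also visible from the node on this path that is exactly $b$ levels below $g'$. The center of that node violates (C3) for $g'$. So at most $1+(b-1)$ ancestors are visible.

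If the node is internal, choose $\theta$ and the order uniformly and independently. We show that each condition fails with probability at most $1/4$.

*(C1).* This is the argument of [5]. Fix a body of diameter $\ell$ and sort $N$ by distance to it. If the body is split, the first ball in the random order that meets it does not contain it. For this to be the ball of the $j$-th nearest center, $\theta$ must lie in a fixed interval of length $\ell$, and that center must precede the $j-1$ nearer ones. So the body is split with probability at most $(4\ell/R)(1+\ln|N|)$. By (P1) and (P2) for $B(x,2R)$, the bodies of $H(X)$ have total diameter $O(qR)$. Markov's inequality gives the claim.

*(C2).* For each $y\in N$, push the length measure on $\Gamma\cap B(x,2R)$ forward to $\mathbb R$ by $d(y,\cdot)$. Let $\nu$ be the sum of these measures, so that $\nu(\mathbb R)\le32q^2R$. The set in (C2) lies in $B(x,2R)$, so its length is at most $\nu([\theta-\delta,\theta+\delta])$. The Hardy–Littlewood maximal inequality states that the set of $\theta$ for which $\nu([\theta-\delta,\theta+\delta])>\Theta\delta$ for some $\delta>0$ has measure at most $10\,\nu(\mathbb R)/\Theta$. This is at most $R/16$.

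*(C3).* Let $W$ be the set of $z\in S'$ with $\varphi_g(z)\le4\delta_0$ for some visible $g$. Let $W'\subseteq W$ be maximal with pairwise distances greater than $\delta_0$. If $|W'|\ge2$, each of the disjoint balls $B(z,\delta_0/2)$, $z\in W'$, contains length at least $\delta_0/2$ of $\Gamma$. On each such ball, some visible $\varphi_g$ is at most $5\delta_0$. By (C2) for the visible ancestors, $|W'|\le10b\Theta$.

If (C3) fails, then $\theta$ is within $5\delta_0$ of $d(y,z)$ for some $y\in N$ and $z\in W'$. These values of $\theta$ have measure at most $16q\cdot10b\Theta\cdot10\delta_0\le R/16$. ◀

A *region* is the set $X$ of a node, or one of the sets $Y_k=X\setminus\bigcup_{l\le k}B(y_l,\theta)$ of an internal node. Note that $Y_0=X$, that $Y_{k-1}$ is the disjoint union of $Y_k$ and $X\cap A_k$, and that $H(Y_{|N|})$ has no ball piece.

▶ **Lemma 11.** *There is $K_0=O(q\log^2q)$ such that every region is crossed by at most $K_0$ pieces, and is an intersection of at most $K_0$ balls centered in $S'$ and complements of such balls.*

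Proof. The claim is trivial for an empty region. Consider a node $(X,x,R)$ with $X\ne\emptyset$. The set $X$ is the intersection of the root ball with one part $A^g$ for each proper ancestor $g$. If $g$ is invisible, then $B(x,4R)\subseteq A^g$. So $X$ is the intersection of the root ball, $B(x,R)$, and the parts of the visible ancestors. This uses at most $2+16qb$ balls.

No piece crosses the root. At any other node, the crossing pieces are of three kinds.

- *Pieces of size at most $R$.* Such a body lies in $B(x,3R)$. Let $g$ be the lowest ancestor whose region contains it. The body meets $A^g$ and its complement. So $g$ is visible, and the piece is counted in (C1) for $g$. There are $O(bq\log q)$ such pieces.
- *Edges longer than $R$.* Each has length at least $R$ inside $B(x,2R)$. By (P1), there are at most $2q$.
- *Balls of size greater than $R$.* Such a ball either lies in the region of the parent or crosses it. The parent is not a leaf, so in both cases the size is below $4LR$. For $\ell\ge2R$, those with size in $(\ell/2,\ell]$ lie in $B(x,3\ell)$, and by (P2) there are at most $24\lambda$ of them. The total is at most $24\lambda\log(4L)=O(q)$.

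Finally, $Y_k$ needs at most $16q$ more balls than $X$. A piece that crosses $Y_k$ either crosses $X$ or is counted in (C1). ◀

### Approximation Guarantee

Set $K=4K_0+4$. An edge piece is *incident* to its ends, and a ball piece to its center. For $H\subseteq\mathcal H$, let $\partial H$ consist of $t$ and the vertices incident to pieces of both $H$ and $\mathcal H\setminus H$. Let $U^+(H)$ be the labels supplied by $H$ and required by $\mathcal H\setminus H$. Let $U^-(H)$ be the labels required but not supplied by $H$. Each of these two sets has at most $|\partial H|$ elements.

Call $(H,C)$ *good* if $(C,U^+(H),U^-(H))$ is a state whose value $\mathrm{val}$ is at most $\mathrm{cost}(H)$.

▶ **Lemma 12.** *Let $H\subseteq\mathcal H$, and let $C$ be a cell.*

*(a) If $|H|\le1$ and $H$ covers $C$, then $(H,C)$ is good.*

*(b) Suppose that $H$ is the disjoint union of $H_1$ and $H_2$, that $(H_1,C_1)$ and $(H_2,C_2)$ are good, that $C\subseteq C_1\cup C_2$, and that $|\partial H|\le K$. Then $(H,C)$ is good.*

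*(c) If $|\partial H|\le K-2$, then $(H,\emptyset)$ is good.*

Proof. Part (a) is immediate. In (b), we have $U^+(H)\subseteq U^+(H_1)\cup U^+(H_2)$. A label of $U^-(H_1)$ lies in $U^+(H_2)$ if $H_2$ supplies it, and in $U^-(H)$ otherwise. The same holds with the indices exchanged. So the state of $H$ follows from the other two.

For (c), view $\mathcal H$ as a rooted tree, with the ball pieces as pendant edges. Assemble it from the bottom up by disjoint unions, joining an edge to everything below it and merging the branches at a vertex one at a time. Every set $G$ that arises has at most two vertices in $\partial G\setminus\{t\}$. Since $\partial(G\cap H)\subseteq\partial G\cup\partial H$, parts (a) and (b) apply to the sets $G\cap H$ in turn. ◀

For a region $X$, define
$$C(X)=(D\cap X)\setminus\bigcup\{B_i^+:\text{the ball piece of }i\text{ crosses }X\}.$$
By Lemma 11, this is a cell described by at most $2K_0$ balls. Every client in $C(X)$ lies in some $B_i$, and that ball cannot cross $X$. Hence $H(X)$ covers $C(X)$. Also $|\partial H(X)|\le2K_0+1$, because each of its vertices other than $t$ is incident to a piece crossing $X$.

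▶ **Lemma 13.** *For every region $X$, the pair $(H(X),C(X))$ is good.*

Proof. We use induction from the bottom. Suppose first that $X$ belongs to a leaf crossed by a ball with $a_i\ge2LR$. The diameter of $X$ is at most $a_i/L$, so $X\subseteq B_i^+$ and $C(X)=\emptyset$. Lemma 12(c) applies.

Suppose next that $H(X)$ has at most one ball piece. Apply Lemma 12(c) to its edge pieces and Lemma 12(a) to the rest, and combine them by Lemma 12(b). This handles the remaining leaves and the regions $Y_{|N|}$.

Every other region $X$ is the disjoint union of two regions $X'$ and $X''$ already treated. Let $e_1,\dots,e_p$ be the pieces of $H(X)$ outside $H(X')\cup H(X'')$. They cross $X'$, so $p\le K_0$. For $0\le l\le p$, put
$$H_l=H(X')\cup H(X'')\cup\{e_1,\dots,e_l\},$$
and let $C_l$ be $C(X)$ without the clients covered by $e_{l+1},\dots,e_p$. Then $|\partial H_l|\le4K_0+1$, and $C_l$ is a cell.

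A ball that crosses $X'$ or $X''$ either crosses $X$ or is one of $e_1,\dots,e_p$. Hence $C_0\subseteq C(X')\cup C(X'')$, and $(H_0,C_0)$ is good by Lemma 12(b). Now add $e_1,\dots,e_p$ one at a time, each with the cell of clients it covers. Lemma 12(a) and (b) show that $(H_p,C_p)=(H(X),C(X))$ is good. ◀

At the root, Lemma 13 gives $\mathrm{val}(D,\emptyset,\{(t,0)\})\le\mathrm{cost}(\mathcal H)$. Together with (3) and Lemma 5, this proves Theorem 1.

Every solution constructed above opens a subset of $S$. Theorem 1 therefore also holds with nonnegative opening costs, which are simply added to the costs of the ball pieces.

## 5 Hardness Results

In this section, $M=1$ and all $m_i=\lambda$. Both reductions place points at the vertices of a weighted graph $\mathcal G$, with shortest-path distance $d_0$, and declare some pairs of points *penalized*. For distinct points, $d=d_0+2$ if the pair is penalized, and $d=d_0+1$ otherwise. This is a metric. All distances will be integers, so optimal radii are integers. We *route* each edge of a solution along a shortest path of $\mathcal G$.

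### Every price ratio above one

The geometrically growing weights below come from [11]. They are also used in [2], and by Gadekar [10] for parameterized lower bounds without a tree. Here a distant terminal forces the tree through the center of the instance.

Proof of Theorem 2. We reduce from Dominating Set. It is NP-hard and, under ETH, has no $f(k)|G|^{o(k)}$-time algorithm, where $k$ is the solution size [7]. Let $(G,k)$ be an instance with $k\ge2$. Fix an integer $g\ge1+(\lambda+1)/(\lambda-1)$, and put $\ell_0=\lceil(\lambda+1)k+1\rceil$ and $\ell_j=\ell_0g^j$. Then
$$(\lambda-1)\ell_j>(\lambda+1)\sum_{l=0}^{j-1}\ell_l.\tag{4}$$
Put $\tau_0=1+(\lambda+1)\sum_{j=1}^k(\ell_j+1)$. Let $A$ be the least integer with $(\lambda-1)A>\tau_0$, and put $\tau=A+\tau_0$.

The graph $\mathcal G$ has an edge $oz$ of length $A$. For $j=1,\dots,k$, it has a path $o,p_j,c_j$ with two edges of length $\ell_j$. We place the following points:

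- at $o$, one client for each vertex of $G$, and one extra client;
- at $p_j$, a facility $(j,v)$ for each vertex $v$ of $G$;
- at $c_j$, one client;
- at $z$, one point that is both a facility and a client.

The facility $(j,v)$ and the client of a vertex $u$ form a penalized pair exactly when $v$ does not dominate $u$.

Suppose that $v_1,\dots,v_k$ dominate $G$. Open $z$ with radius 0 and each $(j,v_j)$ with radius $\ell_j+1$, and connect them by a star centered at the extra client. The cost is $\tau$.

Conversely, take a solution of cost at most $\tau$. Since $\lambda A>\tau$, all radii are below $A$. So $z$ is open and covers only itself. The routes therefore use $oz$, and they use $op_j$ whenever a facility at $p_j$ is open.

Suppose that some $c_j$ is not covered from $p_j$, and take the largest such $j$. It is covered from some $p_l$ with $l\ne j$, by a radius of at least $\ell_l+2\ell_j$. The cost is then at least
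$$A+(\lambda+1)\sum_{h>j}\ell_h+2\lambda\ell_j,$$
which exceeds $\tau$ by (4). Hence every $p_j$ has a ball of radius at least $\ell_j+1$.

Next, $d(T)\ge A+\sum_{j=1}^k\ell_j+k+1$. This is clear if $T$ has at least $k+1$ edges. Otherwise $T$ has exactly $k$ edges, all routed through $o$. Some vertex then has degree at least two, so its leg of $\mathcal G$ is used twice.

These lower bounds add up to $\tau$. So each $p_j$ has exactly one ball of positive radius, and its radius is $\ell_j+1$. These balls cover the clients at $o$, so their vertices dominate $G$.

The numbers have $O(k)$ bits, which proves NP-hardness. The optimum and $\tau$ are multiples of $1/\beta$, where $\beta$ is the denominator of $\lambda$. Thus an approximation with $\varepsilon=1/(2\beta\tau)$ decides the instance. Since $\log(1/\varepsilon)=\Theta(k)$ and $n=O(k|G|)$, the ETH bound follows. ◀

### The joint dependence on the two parameters

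A 2-CSP has variables over an alphabet $\Sigma$, and constraints that each forbid some pairs of values of two variables. We use the following theorem of Karthik, Marx, Pilipczuk and Souza [13, Theorem 1.5]. There are $\alpha>0$ and $k_0$ such that, under ETH, for no fixed even $k\ge k_0$ can 2-CSPs with a 3-regular constraint graph on $k$ variables be decided in time $O(|\Sigma|^{\alpha k/\log k})$.

Given $\lambda$ and $\varepsilon$ as in Theorem 3, put
$$s=\lfloor\lambda/216\rfloor,\qquad\Lambda=32s,\qquad\gamma=\Big\lfloor\frac{\log(1/\varepsilon)}{4\log\lambda}\Big\rfloor.$$
Let $k$ be the largest even integer with $3k/2\le s\gamma$, and put $W=3k\Lambda$ and $\ell_0=2\lambda W$. Take a 3-regular 2-CSP on $k$ variables. Divide its constraints into groups $0,\dots,\gamma-1$, each of size at most $s$. A constraint in group $j$ has *unit* $\ell_0\Lambda^j$.

The graph $\mathcal G$ consists of a hub $o$ and one *petal* for each constraint. The petal of a constraint on $u,v$ with unit $\ell$ has two *wires*, one for $u$ and one for $v$. A wire is a path from $o$ with $\Lambda$ edges of length $3\ell$, and its vertices other than $o$ are *stations*. There are $W$ stations in all. The two end stations of the petal are joined to a common *junction*, and each is also joined to its own pendant *anchor*. These four edges have length $2\ell$.

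We place the following points:

- at $o$, a facility $(u,a)$ for each variable $u$ and each $a\in\Sigma$;
- at each station, one client and a facility for each value in $\Sigma$;
- at each anchor, one client;
- at each junction, one client for each forbidden pair $(a,a')$.

The penalized pairs are:

- two facilities with different values at consecutive stations of a wire;
- the facility with value $a$ at the first station of a wire of $u$, and any hub facility other than $(u,a)$;
- the junction client $(a,a')$ of a constraint on $u,v$, and either the facility with value $a$ at the end of the wire of $u$ or the facility with value $a'$ at the end of the wire of $v$.

Let $w_0$ be the total length of the wires, and let $r_0$ be the sum of $4\ell$ over all petals. Put
$$\tau=(w_0+W+k-1)+\lambda(r_0+W).$$

▶ **Lemma 14.** *In an optimal solution, every ball centered at $o$ has radius below $3\ell_0$, and every ball centered at a station of unit $\ell$ has radius below $3\ell$.*

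Proof. Suppose that a ball with center $i$ and radius $\rho$ violates this. Let $Z$ be the set of vertices of $\mathcal G$ within $d_0$-distance $\rho$ of $i$. Remove the ball, keeping $i$ in the tree, and open one facility at every station in $Z$. Give it radius $2\ell+2$ if the station has an anchor in $Z$, where $\ell$ is its unit, and radius 1 otherwise. If a junction lies in $Z$, then so does an anchor of its petal, together with that anchor's station. So all clients remain covered. Connect the new facilities to $i$ along a shortest-path tree of $Z$, skipping junctions and anchors.

We first bound the new cost without the additive terms 1 and 2. In the petal of $i$, if there is one, the new radii sum to at most $2\rho/3$. Indeed $\rho\ge3\ell$, and $\rho\ge6\ell$ if both anchors lie in $Z$. Any other petal with an anchor in $Z$ has $3\Lambda\ell\le\rho$. The units grow geometrically, so these petals add at most $4\cdot2s\rho/(3\Lambda)=\rho/12$. The new radii thus cost at most $3\lambda\rho/4$.

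Within a petal of unit $\ell$, the shortest-path tree has length at most $\min(4\rho,7\Lambda\ell)$, and it has length zero if $\ell>\rho$. The highest group with unit at most $\rho$ contributes at most $4s\rho$. All lower groups together contribute at most $14s\rho$. The total is at most $\lambda\rho/12$.

The additive terms cost at most $2\lambda W+2(W+1)\le\lambda\rho/12$, since $\rho\ge3\ell_0$. The replacement therefore costs at most $11\lambda\rho/12$, which contradicts optimality. ◀

▶ **Lemma 15.** *The 2-CSP is satisfiable if and only if $\mathsf{OPT}\le\tau$.*

Proof. Let $f$ be a satisfying assignment. At every station on a wire of $u$, open the facility with value $f(u)$. Use radius $2\ell+1$ at end stations and radius 1 elsewhere. Connect these facilities along the wires to the hub facilities $(u,f(u))$, and join those by $k-1$ edges of length 1. Every junction client is covered, since it differs from the chosen pair of values in some coordinate. The cost is $\tau$.

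Conversely, let an optimal solution cost at most $\tau$. By Lemma 14, the client at a station can be covered only from that station, and the client at an anchor only from its end station. So every station has an open facility, and the radii sum to at least $r_0+W$. Therefore
$$d(T)\le w_0+W+k-1<w_0+\ell_0.\tag{5}$$

The routes form a connected subgraph of $\mathcal G$ that contains all stations, and hence $o$. In each petal, this subgraph contains either all wire edges, or all but one of them and both junction edges. The second option is longer by $\ell$. Every edge of $\mathcal G$ is longer than $\ell_0$. So (5) implies that the routes use each wire edge exactly once and use no other edge.

A route cannot pass through a station, since the open facility there would be disconnected. It cannot pass through $o$, since its two wires would be disconnected from the others. So $T$ has one edge for each wire edge, and its remaining edges join points at the same vertex of $\mathcal G$.

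Now $d(T)-w_0$ is the number of edges of $T$ plus the number of its penalized edges. Fix one open facility at each station, and call the other vertices of $T$ at stations *extra*. By (5), the numbers of hub vertices, extra vertices and penalized edges sum to at most $k$. Charge to each variable its hub vertices, and the extra vertices and penalized edges on its wires. A variable with no hub vertex is charged at least three, once for each wire. Hence every variable $u$ has exactly one hub vertex $(u,f(u))$, and there are no extra vertices or penalized edges.

It follows that all open facilities on the wires of $u$ have value $f(u)$. Also, the first inequality in (5) is tight, so the end stations have radius exactly $2\ell+1$. If $(f(u),f(v))$ were a forbidden pair, its client would be at distance $2\ell+2$ from both end facilities. By Lemma 14, no other ball could cover it. So $f$ satisfies every constraint. ◀

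Proof of Theorem 3. Take $C$ large enough that $\gamma\ge3$, $k\ge k_0$ and $\alpha k/\log k\ge4$. We have $\Lambda\le\lambda$ and $\ell_0\le2\lambda^3\gamma$, so
$$\tau\le s\gamma\cdot10\lambda\cdot\ell_0\lambda^{\gamma-1}+\ell_0\le\gamma^2\lambda^{\gamma+4}<\lambda^{4\gamma}\le1/\varepsilon.$$
Both $\mathsf{OPT}$ and $\tau$ are integers. By Lemma 15, a $(1+\varepsilon)$-approximation therefore decides the 2-CSP.

For fixed $\lambda$ and $\varepsilon$, the instance has $n=O(|\Sigma|^2)$ points and is built in time $O(|\Sigma|^4)$. Finally, $k=\Theta(\kappa/\log\lambda)$, so $k/\log k=\Omega(\kappa/\log^2\kappa)$. For a small enough absolute constant $c$, running time $O(n^{c\kappa/\log^2\kappa})$ would contradict the theorem of [13]. ◀
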